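# On the Cumulative Loss of Learning Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner who re-estimates a distribution after each of $n$ samples incurs a cumulative loss. Kamath, Orlitsky, Pichapati and Suresh noted that its min-max value is at most the sum of the $n$ one-step min-max losses. We ask how tight this bound is. The gap has order $\log\log n$ for $\ell_2^2$ and $n^{1/6}$ for $\ell_1$. For the higher-order analogues of $\chi^2$, the two sides grow at different rates. In each case we determine the sharp constant in the cumulative loss. For smooth $f$-divergences we give a closed formula that holds on the entire simplex and involves only $f''(1)$, $f(0)$, and the exponential growth rate of $f$.

**Keywords:** Probability estimation, online learning, cumulative loss, $f$-divergence

## 1. Introduction

### 1.1. Definitions and previous results

Samples often arrive one at a time, and their distribution must be estimated after each of them. A compressor or a forecaster pays for every one of these estimates.

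Let $\Delta_k$ be the set of distributions over $[k]$, let $X_1,X_2,\ldots$ be drawn independently from $p\in\Delta_k$, and let $q:[k]^*\to\Delta_k$ be an estimator. For a loss $L$, the *one-step* min-max loss is

$$r^{L}_{k,j}\overset{\rm def}{=}\inf_q\sup_{p\in\Delta_k}\mathbb E\,L(p,q(X^j)).$$

The worst-case *cumulative* loss of $q$ and its min-max value are

$$R^{L}_{k,n}(q)\overset{\rm def}{=}\sup_{p\in\Delta_k}\sum_{j=1}^n\mathbb E\,L(p,q(X^j)),\qquad R^L_{k,n}\overset{\rm def}{=}\inf_qR^L_{k,n}(q).$$

Throughout, $k\ge2$ is fixed and $n\to\infty$. Constants, including $C$ and those in $O(\cdot)$, never depend on $p$, $j$ or $n$.

Kamath, Orlitsky, Pichapati and Suresh (2015), henceforth KOPS, found the one-step loss exactly for $\ell_2^2$ and to first order for $\chi^2$ and $\ell_1$. Braess and Sauer (2004) had found the first-order term for KL divergence. For general smooth $f$-divergences, KOPS obtained $(k-1)f''(1)/(2j)$ when the probabilities are bounded away from zero. They also showed that near the boundary of the simplex the loss depends on $f$ in a complicated way.

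The cumulative loss is known precisely for KL divergence (Krichevsky and Trofimov, 1981; Xie and Barron, 1997), where the chain rule turns it into a single divergence between laws of sequences. Yagli et al. (2018) treat the Rényi divergence between such laws, which is not a sum of one-step losses. Other cumulative losses appear in sequence prediction and online estimation. The bounds we know for them either compare them with KL divergence (Hutter, 2003) or do not track constants (Foster et al., 2024).

### 1.2. Relation to one-step loss

KOPS define $R^L_{k,n}$ for every loss and observe that

$$G^L_{k,n}\overset{\rm def}{=}\sum_{j=1}^nr^L_{k,j}-R^L_{k,n}\ \ge\ 0. \tag{1}$$

They note that for KL divergence the two terms agree to first order. We ask how large the gap $G^L_{k,n}$ is in general.

In the sum, the adversary may pick a new distribution for each sample size, while in $R^L_{k,n}$ it must commit to one. The gap is therefore what the learner gains from knowing that the source stays the same.

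One general bound is classical. When $L$ is convex in $q$, averaging the first $j$ estimates (Barron, 1987) gives $j\,r^L_{k,j}\le R^L_{k,n}$ for $j\le n$. Hence

$$\sum_{j=1}^nr^L_{k,j}\le(1+\log n)\,R^L_{k,n}. \tag{2}$$

### 1.3. Add-constant estimators and priors

Let $T_i$ count the occurrences of $i$ in $X^j$. The add-$\beta$ estimator $q_{+\beta}$ is $q_i=(T_i+\beta)/(j+k\beta)$. We write $e_i$ for the point mass at $i$.

For a prior $\Pi$ on $\Delta_k$, let $B_j(\Pi)$ be the Bayes loss after $j$ samples. Then $R^L_{k,n}\ge\sum_{j\le n}B_j(\Pi)$, with the same prior in every term.

Several upper bounds use the following fact. For fixed $\eta>0$ and $s\ge0$, and any $x\in(0,1]$,

$$\sum_{j\ge1}\frac{\min\{z_j,\,z_j^{-\eta}\}}{j+s}\le C,\qquad z_j=(j+s)x. \tag{3}$$

Indeed, at most $1/x$ terms have $z_j\le1$ and each equals $x$, and the rest are bounded by comparison with an integral. So the steps at which a symbol is expected to have appeared about once, which are the difficult ones for the one-step loss, contribute only $O(1)$ in total.

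### 1.4. Results

In Section 2 we find $R^{\ell_2^2}_{k,n}$ for every $k$ and $n$, and obtain

$$G^{\ell_2^2}_{k,n}=\Big(1-\frac1k\Big)\log\log n+O(1).$$

In Section 3 we consider the divergence $\chi^\alpha(p,q)=\sum_i|p_i-q_i|^\alpha q_i^{1-\alpha}$ of Vajda (1973) for $\alpha>2$. Its one-step losses sum to $\Theta(\log n)$, yet

$$R^{\chi^\alpha}_{k,n}\sim(k-1)\,\Gamma(\alpha)^{1/\alpha}\Big(\frac{\alpha}{\alpha-1}\log n\Big)^{1-1/\alpha}.$$

Thus (1) need not give the right order of growth.

In Section 4 we show that

$$G^{\ell_1}_{k,n}\sim3\gamma_k\sqrt{\frac2\pi}\,\Big(\frac k2\Big)^{2/3}\big((k-1)n\big)^{1/6}.$$

Here $\gamma_k$ is the value of a variational problem for Gaussian observations. We have no closed form for it, but prove that $0.96<\gamma_k<1$ for all $k$.

In Section 5 we treat smooth $f$-divergences on the whole simplex. Normalize $f$ so that $f'(1)=0$. If $f(0)<\infty$ and $\tau=\lim_{x\to\infty}x^{-1}\log f(x)$ exists, then

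$$\lim_{n\to\infty}\frac{R^f_{k,n}}{\log n}=(k-1)\max\Big\{\frac{f''(1)}2,\ \tau f(0)\Big\}.$$

In particular, the boundary has no first-order effect for sub-exponential $f$. We also settle the case $f(0)=\infty$. The gap is $O(1)$ for $\chi^2$, but $\Theta(\log n)$ for KL divergence with its arguments reversed.

## 2. $\ell_2^2$ distance

This case needs only the classical argument that a Bayes estimator with constant risk is min-max, used for one step by Trybuła (1958) and KOPS. Let $b_n$ solve

$$\sum_{j=1}^n\frac{j}{(j+b)^2}=\sum_{j=1}^n\frac{b^2}{(j+b)^2}. \tag{4}$$

The left side decreases in $b$ and the right side increases. Comparing terms shows that the unique solution lies in $[1,\sqrt n]$.

**Theorem 1** *For all $k\ge2$ and $n\ge1$, the add-$b_n/k$ estimator is min-max, and*

$$R^{\ell_2^2}_{k,n}=\Big(1-\frac1k\Big)\sum_{j=1}^n\frac j{(j+b_n)^2}=\Big(1-\frac1k\Big)\big(\log n-\log\log n-1+o(1)\big).$$

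*Consequently, $G^{\ell_2^2}_{k,n}=(1-\frac1k)\log\log n+O(1)$.*

**Proof** At step $j$, the add-$b/k$ estimator has expected loss

$$\frac{j(1-\|p\|_2^2)+b^2(\|p\|_2^2-1/k)}{(j+b)^2}.$$

By (4), for $b=b_n$ the sum over $j$ does not depend on $p$ and equals the stated value. At every step this estimator is the posterior mean for the prior $\mathrm{Dir}(b_n/k,\ldots,b_n/k)$, so it is min-max.

For $1\le b\le\sqrt n$, the right side of (4) is $b+O(1)$ and the left side is $\log(n/b)-1+O(1/b)$. Hence $b_n\sim\log n$, and the expansion follows. Finally, $r^{\ell_2^2}_{k,j}=(1-\frac1k)(\sqrt j+1)^{-2}$ by Theorem 3 of KOPS, and these sum to $(1-\frac1k)\log n+O(1)$. ■

## 3. $\chi^\alpha$ divergence

Fix $\alpha>2$ and let

$$\phi(z,a)\overset{\rm def}{=}|z-a|^\alpha a^{1-\alpha},\qquad\kappa\overset{\rm def}{=}1-\frac1\alpha,\qquad A_\alpha\overset{\rm def}{=}\Gamma(\alpha)^{1/\alpha}\kappa^{-\kappa},$$

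so that $\chi^\alpha(p,q)=\sum_i\phi(p_i,q_i)$. Nearly all the cumulative loss comes from symbols that have not yet appeared. The estimator below gives them a small pseudo-count that increases with time.

**Lemma 2** $R^{\chi^\alpha}_{k,n}\le(k-1)A_\alpha(\log n)^\kappa+O(1)$.

**Proof** Put $b=\kappa A_\alpha$, so that $b^{1-\alpha}\Gamma(\alpha)=A_\alpha$. Let

$$\Lambda=\log n+(2kb)^\alpha,\qquad a_j=b(\Lambda-\log j)^{-1/\alpha}\le\frac1{2k}.$$

At step $j$, give each unseen symbol probability $a_j/j$, and divide the rest among the seen symbols in proportion to their counts. Fix a symbol $i$ and write $x=p_i$ and $z=jx$.

If $T_i\ge1$, then $|jq_i-T_i|\le\frac12$, so

$$\phi(x,q_i)\le\frac Cj\,(|T_i-z|+1)^\alpha(1+T_i)^{1-\alpha}.$$

For $z\le1$ this is at most $CT_i/j$. For $z\ge1$, use Cauchy–Schwarz with the binomial bounds $\mathbb E|T_i-z|^{2\alpha}\le Cz^\alpha$ and $\mathbb E(1+T_i)^{2-2\alpha}\le Cz^{2-2\alpha}$. Together these give

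$$\mathbb E\big[\phi(x,q_i);\,T_i\ge1\big]\le\frac Cj\min\{z,z^{1-\alpha/2}\}, \tag{5}$$

which sums to $O(1)$ by (3).

Since $\phi(x,a)\le a+x^\alpha a^{1-\alpha}$,

$$\mathbb E\big[\phi(x,q_i);\,T_i=0\big]\le(1-x)^j\frac{a_j}j+(1-x)^jx^\alpha j^{\alpha-1}a_j^{1-\alpha}. \tag{6}$$

Let $t=\min\{\log(1/x),\log n\}$. In the first term of (6), the steps $j>1/x$ contribute $O(1)$. Its sum over $j\le n$ is therefore at most

$$(1-x)\int_0^tb(\Lambda-s)^{-1/\alpha}ds+O(1)=(1-x)A_\alpha\big[\Lambda^\kappa-(\Lambda-t)^\kappa\big]+O(1).$$

For the second term, Jensen's inequality for a Gamma variable gives $j^{\alpha-1}\le\Gamma(j+\alpha-1)/\Gamma(j)$. The negative binomial series then yields

$$\sum_{j\ge1}(1-x)^jx^\alpha j^{\alpha-1}\le(1-x)\Gamma(\alpha).$$

Also,

$$a_j^{1-\alpha}=b^{1-\alpha}(\Lambda-\log j)^\kappa\le b^{1-\alpha}\Big[(\Lambda-t)^\kappa+\Big(\log^+\frac1{jx}\Big)^\kappa\Big].$$

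The logarithmic part contributes at most $1/x$ terms, each of size $O(x)$. So the second term of (6) sums to at most $(1-x)A_\alpha(\Lambda-t)^\kappa+O(1)$.

Symbol $i$ thus costs at most $(1-p_i)A_\alpha\Lambda^\kappa+O(1)$. Summing over $i$ proves the lemma. ■

The matching lower bound uses a prior that places the $k-1$ small probabilities at independent scales. It is proved in Appendix A.

**Lemma 3** $R^{\chi^\alpha}_{k,n}\ge(k-1)(A_\alpha-o(1))(\log n)^\kappa$.

**Theorem 4** *For every $\alpha>2$,*

$$R^{\chi^\alpha}_{k,n}\sim(k-1)A_\alpha(\log n)^{1-1/\alpha},\qquad\text{while}\qquad\sum_{j=1}^nr^{\chi^\alpha}_{k,j}=\Theta(\log n).$$

**Proof** It remains to show that $r^{\chi^\alpha}_{k,j}=\Theta(1/j)$. The upper bound follows from (5) and (6) with $a_j$ replaced by $1/(2k)$.

For the lower bound, let $y$ be the probability assigned to symbol $1$ after $j$ copies of symbol $k$. If $y\ge1/(4j)$, the loss at $e_k$ is at least $1/(4j)$. Otherwise take $p_1=1-p_k=1/(2j)$. The same sample has probability at least $\frac12$, and its loss is at least $\phi(\frac1{2j},\frac1{4j})=\frac1{4j}$. ■

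**Remark 5** *The factor $\log n$ in (2) is needed for some $f$-divergences. Take $\phi(z,a)=(a-2z)^++(z-2a)^+$. The last argument, with threshold $1/(8j)$, gives one-step loss at least $1/(8j)$. But $\phi(z,T)\le\min\{T+z,\ 8(T-z)^4/z^3\}$, so by (3) the empirical estimator has bounded cumulative loss.*

## 4. $\ell_1$ distance

Let $u$ be the uniform distribution, and put

$$\mu=\sqrt{2/\pi},\qquad\sigma=\frac{\sqrt{k-1}}k,\qquad S(p)=\sum_i\sqrt{p_i(1-p_i)}.$$

The second derivative of $\sqrt{x(1-x)}$ is $-\frac14(x(1-x))^{-3/2}\le-2$. Therefore

$$\|p-u\|_2^2\le k\sigma-S(p)\le C\|p-u\|_2^2,\qquad k\sigma-S(p)\sim\frac{\|p-u\|_2^2}{8\sigma^3}\ \text{ as }p\to u. \tag{7}$$

The exponent $1/6$ has a simple explanation. By (7), a prior of width $w$ around $u$ gives up about $w^2\sqrt n$ because it is not exactly uniform. It also gives up about $1/w$ during the first $1/w^2$ steps, when the prior is more informative than the data. The two costs balance at $w=n^{-1/6}$. Trading the concentration of a prior against the information it carries is the method of second-order min-max theory (Levit, 1980; Bickel, 1981). Here the information cost accumulates over the whole learning curve.

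We first need one-step bounds with error $O(1/j)$, since the $O(j^{-3/4})$ error in KOPS sums to more than the gap. The next lemma refines their argument. The three lemmas of this section are proved in Appendix B.

**Lemma 6** *The empirical estimator has expected $\ell_1$ loss at most $\mu S(p)/\sqrt j+k/j$. If $P\sim\Pi$, where $\Pi$ is a mixture of Dirichlet laws whose parameters exceed $1$ and sum to $N$, then*

$$B_j(\Pi)\ge\frac{\mu\,\mathbb ES(P)}{\sqrt{j+N}}-\frac{2k}j.$$

Taking the symmetric Dirichlet law with $N=2k\sqrt j$ and using (7) gives

$$r^{\ell_1}_{k,j}=\frac{\mu k\sigma}{\sqrt j}+O\Big(\frac1j\Big). \tag{8}$$

We now define the limit problem. Let $V=\{\theta\in\mathbb R^k:\sum_i\theta_i=0\}$, and let $Z$ be an isotropic centered Gaussian vector in $V$ with $\mathbb EZ_i^2=1$. For $\Theta\sim\pi$ in $V$, independent of $Z$ and with finite second moment, define

$$b_t(\pi)\overset{\rm def}{=}\frac1{k\mu}\inf_{d:V\to V}\mathbb E\big\|d(\Theta+Z/\sqrt t)-\Theta\big\|_1\le\frac1{\sqrt t},$$

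$$I(\pi)\overset{\rm def}{=}\int_0^\infty\Big(\frac1{\sqrt t}-b_t(\pi)\Big)dt,\qquad M(\pi)\overset{\rm def}{=}\frac{\mathbb E\|\Theta\|_2^2}k,\qquad\gamma_k\overset{\rm def}{=}\frac13\inf_\pi\big[I(\pi)+M(\pi)\big].$$

**Lemma 7** *For every $k\ge2$, $\ 0.96<\gamma_k<1$.*

Define $m$ by $\sqrt n=4\sigma^2m^{3/2}$. For $P\sim\Pi_n$, let $\Theta_n=\sqrt m\,(P-u)/\sigma$.

**Lemma 8** *Suppose that $\Theta_n$ has bounded second moments and converges in law to $\pi$. If $j/m\to t\in(0,\infty)$, then $\sqrt m\,B_j(\Pi_n)\to k\mu\sigma\,b_t(\pi)$.*

**Theorem 9** *For every $k\ge2$,*

$$G^{\ell_1}_{k,n}=(3\gamma_k+o(1))\sqrt{\frac2\pi}\Big(\frac k2\Big)^{2/3}\big((k-1)n\big)^{1/6},$$

*and $R^{\ell_1}_{k,n}=\sqrt{8(k-1)n/\pi}-G^{\ell_1}_{k,n}+O(\log n)$.*

**Proof** The second claim follows from (8). The first is equivalent to $G^{\ell_1}_{k,n}/(k\mu\sigma\sqrt m)\to3\gamma_k$.

The loss is continuous and convex in $q$, and $\Delta_k$ is compact. By the minimax theorem, $R^{\ell_1}_{k,n}=\max_\Pi\sum_jB_j(\Pi)$. Let $d_j(\Pi)=\mu\,\mathbb ES(P)/\sqrt j-B_j(\Pi)$. By (8) and the definition of $m$,

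$$\frac{G^{\ell_1}_{k,n}}{k\mu\sigma\sqrt m}=\min_\Pi\bigg[\frac{8\sigma m}k\,\mathbb E\big(k\sigma-S(P)\big)+\frac1{k\mu\sigma\sqrt m}\sum_{j=1}^nd_j(\Pi)\bigg]+o(1). \tag{9}$$

The second term equals

$$\int_0^{n/m}\frac{\sqrt m\,d_{\lceil tm\rceil}(\Pi)}{k\mu\sigma}\,dt.$$

Under the hypotheses of Lemma 8, the integrand tends to $t^{-1/2}-b_t(\pi)$. Changing each $d_j$ by $O(1/j)$ preserves this limit and changes the integral by $o(1)$.

*Upper bound on the gap.* Fix $\pi$ and $A>0$. Draw $\Theta\sim\pi$, replace it by $0$ if $\|\Theta\|_2>m^{1/4}$, and then draw

$$P\sim\mathrm{Dir}\big(Am\,(u+\sigma\Theta/\sqrt m)\big).$$

By the normal limit and the variance formula for Dirichlet laws, $\Theta_n$ converges to the law $\pi_A$ of $\Theta+Z'/\sqrt A$, where $Z'$ is an independent copy of $Z$, and its second moment converges too. By (7), the first term of (9) tends to $M(\pi)+1/A$.

By Lemma 6,

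$$d_j-\frac{2k}j\le k\mu\sigma\big(j^{-1/2}-(j+Am)^{-1/2}\big).$$

The function $t^{-1/2}-(t+A)^{-1/2}$ is decreasing and integrable. By the reverse Fatou lemma, the second term of (9) has limit superior at most $I(\pi_A)$. Revealing $Z'$ to the estimator shows that $b_t(\pi_A)\ge b_t(\pi)$, so $I(\pi_A)\le I(\pi)$. Letting $A\to\infty$ and optimizing over $\pi$ bounds the limit superior of (9) by $3\gamma_k$.

*Lower bound on the gap.* Let $\Pi_n$ attain the minimum in (9). By Lemma 6, $d_j+k/j\ge0$. The upper bound just proved then shows that the first term of (9) is bounded, so by (7) the variables $\Theta_n$ have bounded second moments.

Every subsequence therefore has a further subsequence along which $\Theta_n$ converges in law to some $\pi$. Along it, Fatou's lemma bounds the limits inferior of the two terms by $M(\pi)$ and $I(\pi)$ from below. Their sum is at least $3\gamma_k$. ■

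## 5. General $f$-divergences

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and write

$$D_f(p\|q)=\sum_i\phi(p_i,q_i),\qquad\phi(z,a)=a\,f(z/a).$$

As usual, $f(0)=\lim_{x\downarrow0}f(x)$, $\phi(z,0)=z\lim_{x\to\infty}f(x)/x$ for $z>0$, and $\phi(0,0)=0$.

Subtracting a multiple of $x-1$ from $f$ does not change $D_f$. We call $f$ *smooth* if, after this normalization,

$$f(x)=c\,(x-1)^2+O(|x-1|^3)\quad\text{as }x\to1,\qquad c>0.$$

This holds with $c=f''(1)/2$ whenever $f$ is thrice differentiable at $1$ and $f''(1)>0$. From now on $f$ is smooth and normalized, so $f\ge0$. Its *growth rate* is

$$\tau\overset{\rm def}{=}\limsup_{x\to\infty}\frac{\log f(x)}x\in[0,\infty].$$

We first evaluate the add-constant estimators. For KL divergence, the use of a small additive constant to protect the boundary appears in Xie and Barron (2000).

**Lemma 10** *If $f(0)<\infty$ and $\beta>\tau$, then*

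$$R^f_{k,n}(q_{+\beta})=(k-1)\max\{c,\ \beta f(0)\}\log n+O(1).$$

**Proof** Let $N=j+k\beta$, $z=Np_i$ and $a=T_i+\beta$. Symbol $i$ contributes $\rho/N$ to the expected loss at step $j$, where $\rho=\mathbb E\,\phi(z,a)$.

Suppose $z\le1$. By convexity, $f(x)\le f(0)+Cx$ on $[0,1/\beta]$. Hence $\rho\le\beta f(0)+Cz$.

Suppose $z\ge1$. Choose $\tau'\in(\tau,\beta)$, and then $\epsilon\in(0,1)$ with $1-\epsilon+\epsilon\log\epsilon>\tau'/\beta$. Since $jp_i\ge z-k\beta$,

$$\Pr(a<\epsilon z)\le\epsilon^{-\epsilon z}\,\mathbb E\,\epsilon^{T_i}\le Ce^{-z(1-\epsilon+\epsilon\log\epsilon)}.$$

On this event, $\phi(z,a)\le Cze^{\tau'z/\beta}$. Its contribution to $\rho$ is therefore exponentially small in $z$. For $a\ge\epsilon z$ we have

$$\phi(z,a)=c\,\frac{(a-z)^2}z+O\Big(\frac{|a-z|^3}{z^2}\Big). \tag{10}$$

Indeed, for $a/z$ near $1$ this is smoothness, and elsewhere it follows from $\phi(z,a)\le Ca$. Now $\mathbb E(a-z)^2=z(1-p_i)+O(1)$ and $\mathbb E|a-z|^3=O(z^{3/2})$, so

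$$\rho=c(1-p_i)+O(z^{-1/2}). \tag{11}$$

Since $p_i\le z$, both cases give

$$\rho\le\max\{c,\beta f(0)\}(1-p_i)+C\min\{z,z^{-1/2}\}.$$

Summing over $i$ and $j$ and using (3) proves the upper bound. For the lower bound, apply (11) at the uniform distribution, and note that the loss at $e_k$ is at least $(k-1)\beta f(0)/N$ at each step. ■

There are two lower bounds for arbitrary estimators. The first comes from the interior of the simplex and is proved in Appendix C.

**Lemma 11** $R^f_{k,n}\ge(k-1)\,c\log n-O(1)$.

The second says that an unseen symbol must receive probability at least about $\tau/j$. Samples that miss a symbol play a similar role in the high-probability lower bounds of Mourtada (2025) and Louati (2025).

**Lemma 12** *Let $f(0)<\infty$ and fix $0<a<\tau'$. If $n$ is large and $f(x)\ge e^{\tau'x}$ for some $x\in[\log^2n,\log^3n]$, then*

$$R^f_{k,n}\ge(k-1)\,af(0)\log n-O(\log\log n).$$

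**Proof** Let $q^{(j)}$ be the estimate after $j$ copies of symbol $k$. Suppose first that $q^{(j)}_i>a/j$ for all $i<k$ and all $x^2\le j\le n$. Then the loss at $e_k$ is at least $(k-1)af(0)/j$ at each of these steps, and the bound follows.

Otherwise $q^{(j)}_i\le a/j$ for some such $i$ and $j$. Take $p=(1-\epsilon)e_k+\epsilon e_i$ with $\epsilon=ax/j\le\frac12$. The function $\phi(\epsilon,\cdot)$ is convex, nonnegative, and zero at $\epsilon$, so it is nonincreasing on $[0,\epsilon]$. The expected loss at step $j$ alone is therefore at least

$$(1-\epsilon)^j\,\frac aj\,f(x)\ge\frac an\,e^{(\tau'-a)x-a^2}.$$

Since $x\ge\log^2n$, this exceeds the claimed bound for large $n$. ■

**Theorem 13** *Let $f$ be smooth.*

*(a) If $f(0)<\infty$, then*

$$\limsup_{n\to\infty}\frac{R^f_{k,n}}{\log n}=(k-1)\max\{c,\ \tau f(0)\},$$

*and this is a limit whenever $\tau$ is. If $\tau f(0)<c$, then $R^f_{k,n}=(k-1)c\log n+O(1)$, and every add-$\beta$ estimator with $\tau<\beta\le c/f(0)$ achieves this.*

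*(b) If $f(0)=\infty$ and $f(x)=O(x+1/x)$ on $(0,\infty)$, then $R^f_{k,n}=(k-1)c\log n+O(1)$.*

*(c) In all other cases, $R^f_{k,n}=\infty$ for every $n$.*

**Proof** The upper bounds in (a) follow from Lemma 10, letting $\beta\downarrow\tau$ for the first. The lower bound $(k-1)c$ is Lemma 11.

If $\tau>0$, take any $0<a<\tau'<\tau$. When $\tau$ is a limit, Lemma 12 applies to all large $n$. In general there are arbitrarily large $x$ with $f(x)\ge e^{\tau'x}$, and the lemma applies to $n=\lfloor e^{\sqrt x}\rfloor$. Letting $a\uparrow\tau$ proves (a). Parts (b) and (c) are proved in Appendix C. ■

The table lists some examples. The first row is classical.

| Divergence | Normalized $f(x)$ | $\lim R^f_{k,n}/((k-1)\log n)$ | Optimal add-$\beta$ estimators |
|---|---|---|---|
| KL | $x\log x-x+1$ | $1/2$ | $0<\beta\le1/2$ |
| $\chi^2$ | $(x-1)^2$ | $1$ | $0<\beta\le1$ |
| Hellinger | $(1-\sqrt x)^2$ | $1/4$ | $0<\beta\le1/4$ |
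| Reverse KL | $x-1-\log x$ | $1/2$ | none with $\beta>0$ |

The add-$\frac14$ estimator is thus within $O(1)$ of optimal for the first three losses simultaneously.

Both terms of the maximum occur. For $f(x)=e^{\lambda(x-1)}-1-\lambda(x-1)$ with $\lambda>0$, they are $\lambda^2/2$ and $\lambda(e^{-\lambda}-1+\lambda)$. The second takes over at the positive root $\lambda\approx1.59$ of $\lambda=2(1-e^{-\lambda})$.

We close by returning to the gap.

**Corollary 14** *The gap $G^f_{k,n}$ is $O(1)$ for $\chi^2$ and $\Theta(\log n)$ for reverse KL divergence.*

**Proof** For $\chi^2$, combine Theorem 13 with the bound $r^{\chi^2}_{k,j}\le(k-1)/(j+1)$ from Lemma 4 of KOPS. For reverse KL divergence, Appendix D shows that $j\,r^f_{k,j}$ is bounded and has limit inferior strictly above $(k-1)/2$. ■

## Appendix A. Proof of Lemma 3

Let $U_1,\ldots,U_{k-1}$ be independent on $(0,1)$, with tail probability $F(s)=(1-s)^{1/\alpha}$ and density $g(s)=\frac1\alpha(1-s)^{-\kappa}$. Use the prior

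$$P\propto\big(n^{-U_1},\ldots,n^{-U_{k-1}},1\big).$$

Fix $i<k$ and condition on the other $U_l$. Then $P_i=1/(1+Wn^{U_i})$ for some $W\in[1,k]$.

A sample $x^j$ that avoids $i$ has probability $(1-P_i)^j$ times a factor that does not depend on $U_i$. These factors sum to one over all such samples. Hence any estimator has expected loss at least $\Psi_j/j$ on symbol $i$ at step $j$, where

$$\Psi_j=\inf_{W\in[1,k],\ a\ge0}\mathbb E\big[(1-P_i)^j\phi(jP_i,a)\big].$$

Write $\Lambda=\log n$. Fix $s\in(0,1)$, and let $j=\lfloor n^s\rfloor$ and $z=jP_i$. Uniformly in $W$:

- $\Pr(z\le1/\Lambda)\to F(s)$;
- on compact subsets of $(0,\infty)$, the density of $z$ is $(g(s)+o(1))/(\Lambda z)$;
- $(1-P_i)^j=e^{-z}+o(1)$ for bounded $z$.

Consider any choices of $W$ and of $a=y_n\Lambda^{-1/\alpha}$, along a subsequence with $y_n\to y\in[0,\infty]$. If $y>0$, the event $z\le1/\Lambda$ contributes $(F(s)+o(1))\,y_n\Lambda^{-1/\alpha}$ to the expectation. If $y<\infty$, the event $\epsilon\le z\le1/\epsilon$ contributes

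$$(g(s)+o(1))\,y_n^{1-\alpha}\Lambda^{-1/\alpha}\int_\epsilon^{1/\epsilon}z^{\alpha-1}e^{-z}dz.$$

So $\Lambda^{1/\alpha}$ times the expectation diverges when $y$ is $0$ or $\infty$. Letting $\epsilon\to0$ and using the weighted AM–GM inequality,

$$\liminf_{n\to\infty}\Lambda^{1/\alpha}\Psi_{\lfloor n^s\rfloor}\ge\inf_{y>0}\big[F(s)y+g(s)\Gamma(\alpha)y^{1-\alpha}\big]\ge\Big(\frac{F(s)}\kappa\Big)^\kappa\big(\alpha g(s)\Gamma(\alpha)\big)^{1/\alpha}=A_\alpha.$$

Finally, $\sum_{j\le n}\Psi_j/j\ge\Lambda\int_0^1\Psi_{\lfloor n^s\rfloor}\,ds$. By Fatou's lemma this is at least $(A_\alpha-o(1))\Lambda^\kappa$. Summing over $i<k$ completes the proof. ■

## Appendix B. Proofs of Lemmas 6, 7 and 8

**Proof of Lemma 6** Consider a sum of independent copies of a centered variable $\xi$. By the mean central limit theorem (Goldstein, 2010), its Wasserstein-1 distance from the centered normal law of equal variance is at most $\mathbb E|\xi|^3/\mathbb E\xi^2$. For a centered Bernoulli variable this ratio is at most $1$. Thus $\mathbb E|T_i-jp_i|\le\mu\sqrt{jp_i(1-p_i)}+1$, which proves the first claim.

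For the second, reveal the mixture component to the estimator. The posterior of $P_i$ is then $\mathrm{Beta}(a,b)$, with $a,b>1$ and $J=a+b=j+N$. Its mean is $\hat P_i=a/J$. By Stirling's bounds and $ab\ge J/2$, its mean absolute deviation is

$$\frac{2a^ab^b}{\mathrm B(a,b)J^{J+1}}\ge\mu\sqrt{\frac{ab}{J^3}}\Big(1-\frac J{12ab}\Big)\ge\mu\sqrt{\frac{\hat P_i(1-\hat P_i)}J}-\frac1J.$$

The posterior absolute error is minimized at the median. The median lies between the mean and the mode (Groeneveld and Meeden, 1977), hence within $1/J$ of the mean. Therefore $B_j(\Pi)\ge\mu\,\mathbb ES(\hat P)/\sqrt J-2k/J$. Since $S$ is concave and $\hat P$ is a conditional mean of $P$, we have $\mathbb ES(\hat P)\ge\mathbb ES(P)$. ■

**Proof of Lemma 7** *Upper bound.* Let $\mathcal N_v$ be the law of $\sqrt v\,Z$, and write $Y=\Theta+Z/\sqrt t$. Under $\mathcal N_1$, the unique Bayes estimator is $d_0(Y)=tY/(t+1)$, and $b_t=(t+1)^{-1/2}$. Thus $I+M=3$.

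Consider $\pi_\epsilon=(1+\epsilon)\mathcal N_1-\epsilon\mathcal N_{1/2}$. For small $|\epsilon|$, it is the convolution of $\mathcal N_{1/4}$ with the probability measure $(1+\epsilon)\mathcal N_{3/4}-\epsilon\mathcal N_{1/4}$. Revealing the latter summand gives $b_t(\pi_\epsilon)\ge(t+4)^{-1/2}$, so $I(\pi_\epsilon)<\infty$.

The density of $\mathcal N_{1/2}$ with respect to $\mathcal N_1$ is bounded, and at $\epsilon=0$ the posterior loss has a unique minimizer for each $Y$. The envelope theorem and dominated convergence therefore let us differentiate $b_t$ with $d_0$ held fixed. Under $\mathcal N_v$, each coordinate of $d_0(Y)-\Theta$ is centered normal with variance $(t+v)/(t+1)^2$. Hence

$$\frac{d}{d\epsilon}b_t(\pi_\epsilon)\Big|_{\epsilon=0}=\frac{\sqrt{t+1}-\sqrt{t+1/2}}{t+1}>\frac1{4(t+1)^{3/2}}.$$

Since $b_t(\pi_\epsilon)$ is concave in $\epsilon$ and $I(\pi_\epsilon)$ is finite on both sides of $0$, we may differentiate under the integral defining $I$. The derivative of $I$ is less than $-\frac12$, while that of $M$ is $\frac12$. So $\gamma_k<1$.

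*Lower bound.* Let $w^2=M(\pi)$. We may assume $w>0$, since otherwise $I(\pi)=\infty$. Put

$$g(v)=\mathbb E|Z_1+v|,\qquad h(v)=\int_0^1e^{-v^2y^2/2}dy.$$

Then $g'(v)=\mu vh(v)$ and $g(v)=\mu e^{-v^2/2}+vg'(v)$. Since $h$ decreases, $g(\sqrt x)$ is concave in $x$.

Let $s=w\sqrt t$ and use the estimator $d(Y)=sY/(s+v)$. Jensen's inequality, applied over $\Theta$ and over the coordinates, gives

$$\mu\sqrt t\,b_t(\pi)\le\frac{s\,g(v)}{s+v}\qquad\text{for every }v>0.$$

The map $s(v)=e^{-v^2/2}/(vh(v))$ is a decreasing bijection of $(0,\infty)$. Choosing $v=v(s)$ by its inverse makes the right side equal to $\mu e^{-v^2/2}$. By Fubini's theorem,

$$I(\pi)\ge\frac2w\int_0^\infty\big(1-e^{-v(s)^2/2}\big)\,ds=\frac2w\int_0^\infty\frac{e^{-v^2}}{h(v)}\,dv.$$

By Cauchy–Schwarz, the last integral is at least

$$\frac{\big(\int_0^\infty e^{-v^2}dv\big)^2}{\int_0^\infty e^{-v^2}h(v)\,dv}=\frac{\sqrt\pi/2}{\sqrt2\,\operatorname{arsinh}(1/\sqrt2)}>0.95.$$

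Therefore $I+M\ge1.9/w+w^2\ge3\,(0.95)^{2/3}>3\cdot0.96$. ■

**Proof of Lemma 8** Add independent uniform noise on $(-\frac12,\frac12)$ to each of $T_1,\ldots,T_{k-1}$, and adjust $T_k$ to keep the sum $j$. Rounding recovers the counts, so the Bayes loss is unchanged. Call the result $\tilde T$.

Let $Q_{n,\theta}$ be the law of $\sqrt m\,(\tilde T/j-u)/\sigma$ under $p=u+\sigma\theta/\sqrt m$, and let $Q_\theta$ be the law of $\theta+Z/\sqrt t$. If $\theta_n\to\theta$, the local limit theorem for the multinomial distribution (see, e.g., Ouimet, 2020) gives pointwise convergence of the densities. By Scheffé's lemma, $\|Q_{n,\theta_n}-Q_\theta\|_1\to0$.

Write estimates as $q=u+\sigma d/\sqrt m$ with $d\in V$, and fix $K$. Replacing $d$ by $0$ whenever $\|d\|_1>2K$ increases $\|d-\theta\|_1$ by at most $\|\theta\|_1\mathbb 1(\|\theta\|_1>K)$. In both models, restricting to $\|d\|_1\le2K$ therefore changes the rescaled Bayes loss by $O(1/K)$. For large $n$, every such $d$ gives $q\in\Delta_k$.

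Couple $\Theta_n$ and $\Theta\sim\pi$ so that $\Theta_n\to\Theta$ almost surely, and hence in $L^1$. For every restricted estimator, the expected losses in the two models differ by at most

$$\mathbb E\|\Theta_n-\Theta\|_1+\mathbb E\big[(2K+\|\Theta\|_1)\,\|Q_{n,\Theta_n}-Q_\Theta\|_1\big],$$

which tends to $0$. Now let $K\to\infty$. ■

## Appendix C. Proofs of Lemma 11 and Theorem 13(b, c)

**Proof of Lemma 11** Use a prior density $\pi$ that is the square of a smooth function compactly supported in the interior of $\Delta_k$. Let $Q(p,q)=\sum_i(q_i-p_i)^2/p_i$.

We first apply the van Trees argument (Gill and Levit, 1995). Along the vector field $v_i(p)=e_i-p$, the derivative of $p_i$ is $1-p_i$ and that of the log-likelihood is $T_i/p_i-j$. Put $\xi_i=\operatorname{div}(\pi v_i)/\pi$, which is square integrable under $\pi$. For any estimator $\tilde q$, integration by parts gives

$$\mathbb E\sum_i(\tilde q_i-P_i)\Big(\frac{T_i}{P_i}-j+\xi_i(P)\Big)=\mathbb E\sum_i(1-P_i)=k-1.$$

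Also, $\mathbb E\sum_iP_i(T_i/P_i-j+\xi_i)^2\le(k-1)j+C$. By Cauchy–Schwarz,

$$\mathbb E\,Q(P,\tilde q)\ge\frac{k-1}j-O(j^{-2}). \tag{12}$$

Now let $q$ be any estimator, $\hat p$ the empirical estimator, and $\delta=j^{-1/3}$. For a large constant $A$, set $\tilde q=q$ if $\|q-\hat p\|_2\le A\delta$, and $\tilde q=\hat p$ otherwise.

Uniformly on the support of $\pi$, we have $D_f(p\|q)=cQ(p,q)(1+O(\|q-p\|_2))$ as $q\to p$. We claim that for large $j$, on the event $\|\hat p-p\|_2\le\delta$,

$$D_f(p\|q)\ge c\,(1-C\delta)\,Q(p,\tilde q).$$

This is immediate when $\|q-\hat p\|_2\le A\delta$. Otherwise $\|q-p\|_2\ge(A-1)\delta$. Convexity of $D_f(p\|\cdot)$ along the segment from $p$ to $q$ then gives $D_f(p\|q)\ge\frac c2(A-1)^2\delta^2$. This is at least $cQ(p,\hat p)$ if $A$ is large enough.

By Hoeffding's inequality, the complementary event has probability $O(j^{-2})$, and $Q$ is bounded on the support of $\pi$. With (12), this gives $B_j(\pi)\ge(k-1)c/j-O(j^{-4/3})$. Summing over $j$ proves the lemma. ■

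**Proof of Theorem 13(b)** By Lemma 11, only the upper bound remains. The hypotheses give $f(x)\le C_0(x-1)^2/x$, that is,

$$\phi(z,a)\le C_0\,\frac{(a-z)^2}z\qquad(z>0,\ a\ge0). \tag{13}$$

In particular, the empirical estimator has expected loss at most $C_0(k-1)/j$. Use it for $j\le2k$.

For $j>2k$, take $q_i$ proportional to $T_i$, except that a count of $1$ is replaced by a constant $\epsilon\in(0,1)$ with $4C_0\epsilon^2\le c$. The normalizer lies in $[j-k,j]$. So $a=jq_i$ is at most twice the modified count, and $|a-T_i|\le2k+1$. Symbols with $p_i=0$ cost nothing. For the others, let $z=jp_i$.

If $z\le1$, then $\mathbb Ea^2\le4(\epsilon^2z+2z^2)$. By (13), $\mathbb E\phi(z,a)\le c+9C_0z$.

If $z\ge1$, then (13) shows that (10) holds for all $a\ge0$. Since $\mathbb E(a-z)^2=z(1-p_i)+O(\sqrt z)$, we get $\mathbb E\phi(z,a)=c(1-p_i)+O(z^{-1/2})$.

In both cases $\mathbb E\phi(z,a)\le c(1-p_i)+C\min\{z,z^{-1/2}\}$. Dividing by $j$ and summing with (3) gives the upper bound. ■

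**Proof of Theorem 13(c)** Here $f(0)=\infty$. An estimator with finite loss at $e_i$ must output $e_i$ after the single observation $i$. Its expected loss at the first step, for $p$ in the interior, is then

$$\sum_ip_i\Big[f(p_i)+(1-p_i)\lim_{x\to\infty}\frac{f(x)}x\Big].$$

This is bounded over $p$ only if $f(x)=O(x+1/x)$. ■

## Appendix D. One-step loss for reverse KL divergence

Here $D_f(p\|q)=\sum_iq_i\log(q_i/p_i)$. By (13), $r^f_{k,j}=O(1/j)$.

For the lower bound, let $\psi$ be the digamma function. For $v>0$,

$$\psi\big(v+\tfrac12\big)-\log v=\int_0^\infty e^{-vt}\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)dt.$$

The bracket lies between $0$ and $t/24$, so the integral lies between $0$ and $1/(24v^2)$. It follows that

$$x-\frac12\le e^{\psi(x)}\le x-\frac12+\frac1{24(x-1)}\qquad(x>1). \tag{14}$$

An estimator with finite worst-case loss must give probability zero to every unseen symbol. Use the prior $\mathrm{Dir}(s,\ldots,s,\epsilon j)$ with $s=\frac34$. Let $x_i$ be the posterior parameters and $N$ their sum, so that the posterior mean of $\log P_i$ is $\psi(x_i)-\psi(N)$.

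By the log-sum inequality, $-\log y\ge1-y$, and (14), the posterior loss is at least

$$1-\sum_{i:\,T_i>0}e^{\psi(x_i)-\psi(N)}\ge e^{-\psi(N)}\Big[\sum_{i<k}h(T_i)-O(1/j)\Big],$$

where $h(0)=s$ and $h(y)=\frac12-\frac1{24(y+s-1)}$ for $y\ge1$.

Let $\theta=1/(1+\epsilon)$. As $j\to\infty$, we have $je^{-\psi(N)}\to\theta$. Each $T_i$ with $i<k$ converges to the negative binomial law with probabilities

$$\frac{\Gamma(y+s)}{\Gamma(s)\,y!}\,(1-\theta)^s\theta^y.$$

The binomial series gives $\sum_{y\ge1}\frac{\Gamma(y+s-1)}{\Gamma(s)\,y!}=\frac1{1-s}=4$. Using $\theta^y\le1$,

$$\liminf_{j\to\infty}\frac{j\,r^f_{k,j}}{k-1}\ge\theta\Big[\frac12+(1-\theta)^{3/4}\Big(\frac14-\frac4{24}\Big)\Big]=\theta\Big[\frac12+\frac{(1-\theta)^{3/4}}{12}\Big].$$

The right side exceeds $\frac12$ when $\theta$ is sufficiently close to $1$. ■
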